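# Random Access Broadcast with Fixed Transmission Probabilities: Limits of the Reduction to Unicast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network in which $N$ buffered sources broadcast to $M$ destinations over a collision channel with erasures is considered, with the transmission probabilities held fixed. Known stability bounds treat it as a unicast network in which each arrival rate is multiplied by the mean number of collision-free transmissions per packet. The accuracy of this reduction is analyzed here. Three sources are considered first, and the sufficient condition for stability of Shrader and Ephremides is shown to be false. For $N$ sources, the worst-case ratio between the unicast and broadcast stability thresholds is then shown to be exactly $\lceil N/2\rceil$. No condition on the rescaled rates and transmission probabilities alone, valid for every channel, can guarantee a smaller factor. If all sources use one constant transmission probability, the worst-case ratio is $\exp(\Theta(\sqrt{\ln N}))$. If the transmission probabilities are bounded away from zero and the mean numbers of transmissions lie within a factor $H$ of each other, an explicit outer bound is tight within $O(\sqrt H)$ for every $N$. This order is optimal up to $\sqrt{\ln H}$.

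## I. Introduction

The stability problem for finitely many buffered random access sources was posed by Tsybakov and Mikhailov [1], who solved it for two sources. For larger networks, bounds were obtained from dominant systems in [2] and from the stability rank in [3]. The exact condition in [4] involves joint queue statistics that are not known in general. Kompalli and Mazumdar [5] later gave a linear sufficient condition that allows batch arrivals.

Shrader and Ephremides [6] extended the bounds of [3] to broadcast. In their model a packet from source $n$ needs $1/\alpha_n$ collision-free transmissions on average. The *load* $\lambda_n/\alpha_n$ then takes the place of the unicast arrival rate $\lambda_n$. For three or more interacting queues, stability is known to depend on more than mean loads [4], [7], [8]. On the other hand, it is shown in [8] that this dependence vanishes for many sources with transmission probabilities of order $1/N$, and the simulations there find it small in small networks too. To our knowledge, its worst-case size has not been determined.

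In this correspondence we determine that size, and hence how far bounds based on loads can be improved. The mechanism is that a source with long service times overloads other sources, whose transmissions prolong its service in turn. We also show that this mechanism has a bounded effect when service times are comparable and transmission probabilities are bounded away from zero. For such transmission probabilities, this locates the classical unicast stability region within a factor independent of $N$, which also appears to be new.

All results concern a given vector of transmission probabilities. They do not settle the conjecture discussed in [6], which concerns the union over all such vectors.

## II. Model and Formulation

We use the model of [6, Sec. IV], with $N\ge2$. Source $n$ has an infinite buffer and independent Bernoulli arrivals of rate $\lambda_n\in(0,1)$. When backlogged, it transmits with probability $p_n\in(0,1)$. Simultaneous transmissions are lost. A lone transmission from source $n$ reaches each destination independently with probability $q_n\in(0,1]$, and a packet leaves once all $M$ destinations have it.

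We call $(M,q_1,\dots,q_N)$ the *channel*. When all $q_n=1$, the system is the *unicast* collision system.

The number $T_n$ of collision-free transmissions of a packet is a maximum of $M$ geometric variables, so
$$\frac1{\alpha_n}=E T_n=\sum_{i\ge0}\Big[1-\big(1-(1-q_n)^i\big)^M\Big].\tag{1}$$
By continuity, every vector $(\alpha_n)\in(0,1]^N$ can be realized with any given $M$. For any $q_0<1$, it can also be realized with all $q_n\ge q_0$ by taking $M$ large. We write $u_n=\lambda_n/\alpha_n$ for the load.

### A. Queueing stability

Sample $T_n$ when a packet arrives, and let $W_n$ be the number of collision-free transmissions that source $n$ still needs. With a prime denoting the next slot,
$$W_n'=W_n-D_n+A_n .$$
Here $A_n$ is a copy of $T_n$ with probability $\lambda_n$ and is zero otherwise, and $D_n$ indicates that only source $n$ transmits. Put $Z_n=\mathbf 1\{W_n>0\}$. Given $W$, the probabilities of an idle slot and of $D_n=1$ are
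$$I=\prod_i(1-p_iZ_i),\qquad \beta_n=\frac{p_n}{1-p_n}Z_nI .$$
The system is *stable* if the empty state is positive recurrent. This is equivalent to the definition in [6].

Since $\Pr\{T_n>i+j\}\le\Pr\{T_n>i\}\Pr\{T_n>j\}$, summing over $i,j\ge0$ gives $ET_n^2\le2/\alpha_n^2$. Hence
$$E[1-e^{-xA_n}]\ge xu_n/2\qquad\text{for }0\le x\le\alpha_n/2.\tag{2}$$

### B. Dominant systems

We number the sources so that $\kappa_n=u_n(1-p_n)/p_n$ is nonincreasing. This is the stability rank of [3], [6], *in reverse order*. Define
$$\Pi_n=\prod_{i<n}(1-p_i),\qquad\theta_n=u_n/\Pi_n .$$

A permanently backlogged source is represented by $W_n=\infty$. For fixed arrivals and access decisions, the update is continuous and order preserving on the compact space $(\mathbb N\cup\{\infty\})^N$. The set of infinite coordinates never changes, so conditioning a stationary law on this set gives another stationary law.

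Let $\mathcal S^{(k)}$ be the system in which sources $1,\dots,k$ are permanently backlogged. Following Loynes [9], let $W^{\tau}(t)$ be its state at time $t$ when the other sources start empty at time $t-\tau$. This increases with $\tau$ to a stationary process, whose law we call *minimal*. The next lemma collects standard facts (compare [2], [4]).

**Lemma 1.**

(a) Under a stationary law, if $f(W)$ is finite and $f(W')-f(W)$ is integrable, then this increment has mean zero. In particular, $E\beta_n=u_n$ if $W_n<\infty$ almost surely.

(b) Under the minimal law of $\mathcal S^{(k)}$, each coordinate is almost surely finite or almost surely infinite, and $E\beta_n\le u_n$ for $n>k$. For $k=0$, stability is equivalent to $\Pr\{W=0\}>0$, and also to finiteness of all coordinates.

(c) If the original system is stable, then $EI\ge\kappa_k$ under the minimal law of $\mathcal S^{(k)}$, for every $k\ge1$.

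### C. Stability threshold

Fix $\mathbf p$ and a positive vector $\mathbf u$. The *threshold* $s$ of a channel is the supremum of those $\sigma$ for which the loads $\sigma\mathbf u$ are stable. By monotonicity, all $\sigma<s$ are stable. We write $s_0$ for the unicast threshold. An exact reduction to unicast would give $s=s_0$ for every channel.

Below, $c$ and $K$ denote positive constants that may change from line to line. All proofs are in the Appendix.

## III. A Network of $N=3$ Sources

Three sources already suffice to contradict the sufficient condition of [6].

**Theorem 1.** There is an absolute constant $K$ with the following property. Let $N=3$, $0<t\le1/4$, $p_n=1-\delta$ for all $n$, and
$$\alpha_1=\alpha_2=1,\quad\alpha_3=t^2,\quad u_2=t^3\delta,\quad u_3=(1-t^2)\delta^2 .$$
Fix $\lambda_1$ with $Kt<\lambda_1<(1-3t)/2$. For all sufficiently small $\delta$, the hypothesis of [6, Theorem 4] holds and the system is unstable.

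Thus that condition can admit rates near $1/2$ for a source whose stable rate is arbitrarily small. Its proof bounds the probability that a source is backlogged by the arrival rate divided by the service rate in a dominant system. For source 2 this bound is about $t$. However, when source 1 is permanently backlogged, source 2 is backlogged with probability $1-O(t)$, because it cannot empty while source 3 is busy. We make no claim about the unicast condition in [3].

## IV. A Network of $N$ Sources and $M$ Destinations

### A. Arbitrary transmission probabilities

Define $s_-$ and $s_+$ by
$$\frac1{s_-}=\max_k\Big(\frac{\theta_k}{p_k}+\sum_{j>k}\theta_j\Big),\qquad
\frac1{s_+}=\max_k\Big(\frac{\theta_k}{p_k}+\frac{1}{\Pi_{k+1}}\sum_{j>k}u_j\Big).$$

**Proposition 1.** Every channel satisfies $s_-\le s\le s_+$.

These bounds are essentially known. The first is [5, Proposition 3.1], applied to $W$. The second is the outer bound of [3], written in terms of loads, and it implies the necessary condition of [6, Theorem 5]. We show that both can be approached at the same $\mathbf p$ and $\mathbf u$ while they are as far apart as possible.

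**Theorem 2.**

(a) For all $\mathbf p$ and $\mathbf u$, we have $s_+\le\lceil N/2\rceil s_-$.

(b) For every $N$ and $\zeta>0$, there are $\mathbf p$, $\mathbf u$ and a channel such that
$$s_0/s>\lceil N/2\rceil-\zeta .$$
The channel can be chosen with any prescribed $M$. Alternatively, it can be chosen with $M$ large and all $q_n$ above any prescribed $q_0<1$.

Consider any sufficient condition that uses only $\mathbf p$ and the loads and is valid for all channels. On the unicast system in (b), it is too conservative by a factor of at least $\lceil N/2\rceil-\zeta$. Any necessary condition of this kind is too generous by the same factor on the broadcast system. Within this class, Proposition 1 therefore has the best possible worst-case guarantee.

### B. Transmission probabilities bounded away from zero

Let $H=\max_n\alpha_n/\min_n\alpha_n$.

**Theorem 3.** Fix $p_0\in(0,1)$.

(a) There is $c=c(p_0)$ such that, for every $N$, every $\mathbf u$, every channel and every $\mathbf p$ with all $p_n\ge p_0$,
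$$c\,s_+/\sqrt H\le s\le s_+ .$$

(b) For every sufficiently large $H$, there is $N=O(\sqrt{H\ln H})$ such that each channel with $\alpha_1=\dots=\alpha_{N-1}=1$ and $\alpha_N=1/H$ satisfies
$$s\le K\sqrt{\ln H/H}\;s_0$$
for some $\mathbf u$ and some $\mathbf p$ with all $p_n\ge p_0$. The constant $K$ is absolute.

If all sources have the same reception probability, as in the unicast system, then $H=1$. For $p_n\ge p_0$, the outer bound is then tight within a constant independent of $N$ and $M$.

The theorem also describes the effect of the number of destinations. By (1), $q_n=1/2$ gives $1/\alpha_n=\log_2M+O(1)$. Consider all networks with $p_n\ge p_0$, $q_n\ge1/2$ and a given large $M$. Their worst ratio $s_0/s$ lies between
$$c\sqrt{\ln M/\ln\ln M}\qquad\text{and}\qquad K\sqrt{\ln M}.$$
This loss comes on top of the factor of order $\ln M$ already contained in the loads.

### C. A common transmission probability

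The preceding examples use transmission probabilities close to 1. The ratio is also unbounded for any fixed common value, but it grows more slowly.

**Theorem 4.** Let $p_n=p$ for all $n$, and put $h=-\ln(1-p)$. There are constants $c,K$, depending only on $p$, such that the following hold for all $N\ge2$.

(a) For every $\mathbf u$ and every channel,
$$s\ge\frac{c}{\sqrt{\ln N}}\,e^{-2\sqrt{h\ln N}}\,s_+ .$$

(b) For $u_n=(1-p)^{n-1}$ and any $M$, there are reception probabilities for which
$$s\le K\,e^{-\sqrt{2h\ln N}}\,s_0 .$$

The example in (b) makes each source much slower than all earlier ones. To the earlier sources, a busy slow source then looks permanently backlogged, which in effect multiplies their loads by $1/(1-p)$. The proof applies this observation recursively, to a depth of order $\sqrt{\ln N}$.

## V. Conclusions

We have measured what is lost when a broadcast channel is summarized by its loads. For given transmission probabilities, the worst-case factor is $\lceil N/2\rceil$, and for a fixed common probability it is $\exp(\Theta(\sqrt{\ln N}))$. The examples have very unequal loads and lie outside the mean-field regime of [8].

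Three questions remain open. The constant in the exponent of Theorem 4 is located only between $\sqrt2$ and $2$. The two parts of Theorem 3 differ by a factor $\sqrt{\ln H}$. Finally, we do not know whether the constant in Theorem 3(a) must depend on $p_0$.

## VI. Appendix

### A. Proofs of Lemma 1 and Proposition 1

For Lemma 1(a), truncate $f$ and apply dominated convergence.

For (b), finiteness of a coordinate is a shift-invariant event of the i.i.d. inputs, so it has probability 0 or 1. For $n>k$, the mean $EW_n^\tau(0)$ is finite and nondecreasing in $\tau$. Hence $E\beta_n(W^\tau)\le u_n$, and we let $\tau\to\infty$. The equivalences hold because the empty state is aperiodic and accessible from every finite state.

For (c), suppose that $EI<\kappa_k$, and choose $\tau$ with $EI(W^\tau)<\kappa_k$. Start $\mathcal S^{(k)}$ at time 0 with the other sources empty. It dominates the stationary ergodic process $W^\tau(t)$ for $t\ge\tau$. For $j\le k$, the upper frequency of $D_j=1$ is therefore less than $u_j$, so the partial sums of $A_j-D_j$ are almost surely bounded below.

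It follows that, with enough initial work at sources $1,\dots,k$, the original system has positive probability of never emptying them. A state dominating this initial state is accessible from 0 through repeated arrivals and collisions. Thus the empty state is transient, a contradiction.

We turn to Proposition 1. If the loads $\mathbf u$ are unstable, some $W_k$ is infinite under the minimal law. Then
$$\frac{\beta_k}{p_k\Pi_k}+\sum_{j>k}\frac{\beta_j}{\Pi_j}\ge\prod_{i>k}(1-p_iZ_i)+\sum_{j>k}p_jZ_j\prod_{i>j}(1-p_iZ_i)=1 .$$
Taking expectations gives $s_-\le1$.

If the loads are stable, use the minimal law of $\mathcal S^{(k)}$. For $j>k$ we have $E\beta_j\ge u_j$. This follows from Lemma 1(a) if $W_j$ is finite, and from $EI\ge\kappa_k\ge\kappa_j$ otherwise. Moreover, $I+\sum_{j>k}\beta_j\le\Pi_{k+1}$, since the corresponding events are disjoint and require sources $1,\dots,k$ to be silent. Hence $\kappa_k+\sum_{j>k}u_j\le\Pi_{k+1}$ for every $k$, which says that $s_+\ge1$. Scaling $\mathbf u$ completes the proof. ∎

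### B. Proof of Theorem 1

Write $p=1-\delta$. In our numbering, the hypothesis of [6, Theorem 4] is $\lambda_n<B_n$ for all $n$, where $B_3=\alpha_3p\delta^2$ and
$$B_2\ge p\delta^2\Big[1+\Big(1-\frac{\lambda_3}{B_3}\Big)\frac p\delta\Big],\qquad
B_1\ge\frac p\delta\Big[\delta-\frac{\lambda_2+\lambda_3}{\alpha_3}-\frac12\sum_{j=2}^3\Big(\frac{\lambda_jp\delta}{B_j}-u_j\Big)\Big].$$
The two right-hand sides are called $D_2$ and $C_3$ there. As $\delta\to0$,
$$\lambda_3/B_3\to1-t^2,\qquad\limsup\lambda_2/B_2\le t,\qquad\liminf B_1\ge(1-3t)/2 .$$
So the hypothesis holds for small $\delta$.

Now work under the minimal law of $\mathcal S^{(1)}$, and put $\pi=\Pr\{W_2=W_3=0\}$. For small $\delta$, a backlogged source 3 is served with probability at least $p\delta^2>u_3$. Its arrivals have finite variance, so $EW_3<\infty$.

Apply Lemma 1(a) to $W_3\phi$, where $\phi=1-2^{-W_2}$. Its increment is
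$$W_3(\phi'-\phi)+\phi(A_3-D_3)+(A_3-D_3)(\phi'-\phi).$$
If $W_3>0$, then $\beta_2\le\delta^2\le u_2/4$, and
$$E[\phi'-\phi\mid W]\ge2^{-W_2}(u_2/2-\beta_2)\ge2^{-W_2}u_2/4 .$$
The second term has mean at least $-t^2\delta^2$, since $\beta_3\le\delta^2$ when $\phi>0$. The third is at least $-A_3D_2-D_3A_2$, whose mean is at least $-2u_2u_3$. For small $\delta$ we obtain
$$E[W_3;W_2=0]\le8\delta/t.\tag{3}$$

For $1\le i\le1/(8t^2\delta)$, consider the event that:

- sources 2 and 3 are empty at time $-i$;
- in that slot, source 3 receives a packet with $T_3\ge1/(2t^2)$;
- source 2 receives no packet in slots $-i,\dots,-1$;
- source 1 is silent in at most $1/(4t^2)$ of these slots.

The four conditions are independent. Their probabilities are at least $\pi$, $\lambda_3/8$, $1/2$ and $1/2$. The last three estimates use the Paley–Zygmund inequality, the union bound and Markov's inequality, respectively.

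On this event, $W_2=0$ and $W_3\ge1/(4t^2)$ at all times in $(-i,0]$. The events are therefore disjoint for different $i$, and summing gives $E[W_3;W_2=0]\ge c\pi\delta/t^2$. With (3), this yields $\pi\le Kt$.

If the system were stable, Lemma 1(c) would give $\lambda_1\delta/p\le EI\le\delta(\pi+\delta)$. This is impossible when $\lambda_1>Kt$ and $\delta$ is small. ∎

### C. Two lemmas for the unstable examples

Put $V_d=\min_{i\le d}W_i$, $G_d=\{V_d>0\}$ and $J_d=\Pr(G_d)$. Let $G_0$ be the sure event and $J_{N+1}=0$. The first lemma shows that a slow source does most of its work while all earlier sources are backlogged.

**Lemma 2.** Consider a stable system in equilibrium with all $p_n=1-\delta$. Let $\theta_*=\min_n\theta_n$, and suppose that $\delta\le\theta_*/(16N)$. Put $a_k=\min_{j<k}\alpha_j$, with $a_1=\infty$. Then
$$u_jE\big[Z_ke^{-\alpha_jW_j/2};G_{j-1}\big]\le16\lambda_k/a_k\qquad(j<k),\tag{4}$$
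$$J_k-J_{k+1}+\delta\ge\theta_k\Big(1-\frac{16N\alpha_k}{\theta_*a_k}\Big).\tag{5}$$

*Proof.* Fix $k$, write $f_j=e^{-\alpha_jW_j/2}$, and let $y_j$ be the left side of (4). By (2),
$$E[f_j'\mid W]\le f_j(1+\alpha_j\beta_j-\alpha_ju_j/4).$$
Since $Z_k'\le Z_k+\mathbf 1\{A_k>0\}$, stationarity of $Z_kf_j$ gives
$$E[Z_kf_j(u_j/4-\beta_j)]\le\lambda_k/\alpha_j .$$

For $i<k$, let $x_i$ be the probability that $Z_k=1$ and $i$ is the first empty source. Then $\delta^{i-1}x_i\le y_i/\theta_*$. On that event, $\beta_j\le\delta^i$ for $i<j<k$. On $\{Z_k=1\}\cap G_{j-1}$, we have $\beta_j\le\delta^j\le u_j/8$. Therefore
$$\frac{y_j}8\le\frac{\lambda_k}{a_k}+\sum_{i<j}\delta^ix_i\le\frac{\lambda_k}{a_k}+\frac1{16}\max_{i<k}y_i .$$
Maximizing over $j$ proves (4).

Next, $\beta_k\le\delta^{k-1}$ on $G_k$ and $\beta_k\le\delta^k$ on $G_{k+1}$, so
$$E[\beta_k;G_k]\le\delta^{k-1}(J_k-J_{k+1}+\delta).\tag{6}$$
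Also $E[\beta_k;G_k^c]\le\sum_{i<k}\delta^{i-1}x_i\le16N\lambda_k/(\theta_*a_k)$. These two expectations sum to $u_k=\theta_k\delta^{k-1}$, which proves (5). ∎

The second lemma shows that a large common backlog takes time to clear.

**Lemma 3.** Let all $p_n=p$, and let $u_i=\theta(1-p)^{i-1}$ for $i\le d$. For every $x\ge0$ there is $x'\ge x$, depending only on $x$, $d$ and $\alpha_1,\dots,\alpha_d$, such that every stationary law with $V_d<\infty$ almost surely satisfies
$$\frac p4\,u_d\Pr\{V_d>x'\}\le E[\beta_d;V_d>x].$$

*Proof.* Let $\alpha=\min_{i\le d}\alpha_i$ and $c_i=(\alpha/2)(1-p/2)^{d-i}$. Then $c_iu_i\ge c_du_d$ and $\sum_ic_i\le2c_d/p$. The function
$$g(w)=-\ln\sum_{i\le d}e^{-c_iw_i}$$
satisfies $\alpha2^{-d}V_d-\ln d\le g(W)\le V_d$. Take $x'=1+2^d(x+\ln d)/\alpha$, and apply Lemma 1(a) to $(g-x)^+$.

Service at source $i$ lowers this function by at most $c_i$, and only if $V_d>x$. In that case $\beta_1=\dots=\beta_d$. The mean decrease is thus at most $(2c_d/p)E[\beta_d;V_d>x]$.

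Arrivals never lower the function. If $V_d>x'$, the state $w$ after service has $g(w)\ge x$. With probability weights $\nu_i$ proportional to $e^{-c_iw_i}$,
$$g(w+A)-g(w)=-\ln\sum_i\nu_ie^{-c_iA_i}\ge\sum_i\nu_i(1-e^{-c_iA_i}).$$
By (2), this has mean at least $c_du_d/2$. Equating the mean increase and the mean decrease proves the lemma. ∎

### D. Proof of Theorem 2

For every $k$ we have $\theta_k/p_k+\theta_{k+1}\le1/s_+$, where $\theta_{N+1}=0$. Grouping the terms of $1/s_-$ into consecutive pairs proves (a).

Part (b) is trivial for $N=2$, so let $N\ge3$. Fix a small $\eta>0$, and then a sufficiently small $\epsilon>0$. Set $\delta=\epsilon^2$, $p_n=p=1-\delta$ and $u_n=\theta_n\delta^{n-1}$, where
$$\theta_n=1-\eta\quad(n\text{ odd}),\qquad\theta_n=\epsilon\quad(n\text{ even}).$$

*The unicast system is stable.* Under the minimal law, let $P_n$ be the probability that some source of index at least $n$ is backlogged, with $P_{N+1}=0$. When $n$ is the last backlogged source, $\beta_n\ge p\delta^{n-1}$. Lemma 1(b) therefore gives
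$$P_n-P_{n+1}\le\theta_n/p.\tag{7}$$

For odd $n\ge3$ we improve this estimate. Let $F$ be the event that $n$ is the only backlogged source among $n-1,\dots,N$. Put
$$\varphi=E[\beta_n;F],\qquad v=u_{n-1}+\sum_{j>n}u_j\le2\epsilon\delta^{n-2}.$$
We have $p\delta^{n-2}\Pr(F)\le\varphi\le u_n$, so $\Pr(F)\le2\delta$.

The probability of entering $F$ in a slot is at least $(1-P_{n-1})u_n(1-v)$. The probability of leaving it is at most $\varphi+v\Pr(F)\le(1+4\epsilon)\varphi$. These probabilities are equal, so $\varphi\ge u_n(1-P_{n-1}-6\epsilon)$. On the other hand,
$$u_n\ge E\beta_n\ge\varphi+p\delta^{n-1}\big(P_n-P_{n+1}-\Pr(F)\big).$$
Now $(1-\eta)/p\le1-\eta/2$, and (7) gives $P_{n-1}\le P_n+2\epsilon$. Combining these estimates yields
$$(\eta/2)P_n\le P_{n+1}+10\epsilon .$$

Downward induction, using (7) for even $n$, gives $P_2\le K\epsilon$ with $K=K(N,\eta)$. Hence $P_1\le(1-\eta)/p+K\epsilon<1$. By Lemma 1(b), $s_0\ge1$.

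*The broadcast system is unstable at smaller loads.* Let
$$\sigma=\frac{1+\eta}{(1-\eta)^2\lceil N/2\rceil}<1,\qquad\alpha_k=\Big(\frac{\eta\sigma\epsilon}{16N}\Big)^{k-1}.$$
Suppose that the loads $\sigma\mathbf u$ are stable. For small $\epsilon$, Lemma 2 applies with $\theta_*=\sigma\epsilon$. Summing (5) over $k$ gives
$$1+N\delta\ge(1-\eta)\sigma\sum_k\theta_k\ge1+\eta ,$$
which is false for small $\epsilon$. Thus $s_0/s\ge1/\sigma$, and $1/\sigma\to\lceil N/2\rceil$ as $\eta\to0$. The argument applies to any channel with these $\alpha_k$, so both realizations described after (1) are available. ∎

### E. Proof of Theorem 3

*Part (a).* Constants depend only on $p_0$. Since $\theta_n\le1/s_+$, it suffices to prove stability when every $\theta_n$ is at most $\theta=c/\sqrt H$. Put
$$\rho=1-p_0,\qquad\gamma=\frac{\ln(1/\rho)}{4\sqrt H},\qquad g=e^\gamma .$$
Then $g^2\le\rho^{-1/2}$, and $\Pi_j/\Pi_i\le\rho^{j-i}$ for $j\ge i$. For small $c$ we have $\sum_ju_jg^{2j}\le1/2$. In particular, a slot has no arrival with probability at least $1/2$.

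Here we use the chain of queue lengths and receiver states, observed just before arrivals. The *residual* of a packet is the expected number of collision-free transmissions it still needs, given which destinations have it. At source $j$ it starts at $1/\alpha_j$ and never exceeds that value. Each collision-free transmission lowers it by 1 in expectation.

In a nonempty state, let $a$ be the last backlogged source, and call its head packet the *leader*. Let $b\le a$ be the last source holding any other packet, with $b=0$ if there is none. Give a packet at source $j$ the weight $\omega_j=g^j/\Pi_j$, except that the leader has weight $\omega_ag^{-2(a-b)}$. Let $\Psi$ be the weighted sum of residuals, and define
$$R=\Pi_{\min(a,b+1)}\,\omega_ag^{-2(a-b)} .$$
If $b=a$, then $R=g^a$. Otherwise $R\ge g^a\rho^{-(a-b-1)}g^{-2(a-b)}\ge g^{a-2}$.

A departure never raises the weight of a remaining packet. Hence the service step has nonpositive drift from every state. The leader is transmitted alone with probability at least $p_0\Pi_{\min(a,b+1)}$. So if no packet arrives, the service drift is at most $-p_0R$.

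Arrivals increase $\Psi$ in three ways.

1. New packets at sources $j\le a$ contribute at most $\theta\sum_{j\le a}g^j\le K\theta R/\gamma$ in expectation.

2. A new packet at $j>a$ has weight at most
$$\omega_jg^{-2(j-a)}\Big(1+\sum_{i>a,\ i\ne j}\mathbf 1\{\text{arrival at }i\}\,g^{2(i-a)}\Big).$$
By independence, these packets contribute at most $2\theta\sum_{j>a}g^{2a-j}\le K\theta R/\gamma$.

3. The old leader gains weight only if $b<a$ and the last source $j$ with an arrival exceeds $b$. Its weight is then multiplied by at most $g^{2(j-b)}$. Since $\lambda_j/\alpha_a\le H\theta\Pi_j$, the expected contribution is at most
$$H\theta R\sum_{i\ge1}\rho^{i-1}(g^{2i}-1)\le H\theta R\sum_{i\ge1}2\gamma i\rho^{i/2-1}\le KH\theta\gamma R .$$

The total drift is at most $R(K\theta\sqrt H-p_0/2)$, and $R\ge\rho$. For small $c$, it is uniformly negative outside the empty state. The drift at the empty state is finite, so Foster's criterion [10] gives stability.

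*Part (b).* Take $p_n=1-\delta$ and $u_n=\delta^{n-1}$. For $\delta\le1/2$, the proof of (a) gives $s_0\ge c$ with an absolute constant. Set
$$\theta=16\sqrt{\ln H/H},\qquad N=\lfloor\theta H/32\rfloor .$$
Suppose that the loads $\theta\mathbf u$ are stable along a sequence $\delta\to0$. Pass to a subsequence on which each $J_d$ converges to a limit $J_d^*$. By (5), $J_N^*\ge\theta/2$.

For $j\le d<N$ and fixed $x'$, inequality (4) with $k=d+1$ gives
$$\Pr(G_{d+1}\cap\{W_j\le x'\})\le16e^{x'/2}\delta\to0 .$$
Thus $\liminf\Pr\{V_d>x'\}\ge J_{d+1}^*$. Lemma 3 with $x=0$, together with (6), now gives $J_d^*-J_{d+1}^*\ge\theta J_{d+1}^*/4$. Consequently
$$1\ge J_1^*\ge\frac\theta2\Big(1+\frac\theta4\Big)^{N-1}=H^{3/2-o(1)},$$
which is false for large $H$. Hence $s\le\theta$ for all small $\delta$. ∎

### F. Proof of Theorem 4

Write $\rho=1-p=e^{-h}$. Constants depend only on $p$.

*Part (a).* Put $z=1/\rho$ and
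$$C=\big\lceil\sqrt{(\ln N)/h}\,\big\rceil,\qquad\gamma=\min(1/2,N^{-1/C}),\qquad\ell_m=N\gamma^m .$$
Both $z^C$ and $1/\gamma$ are at most $Ke^{\sqrt{h\ln N}}$. It therefore suffices to prove stability when $u_j\le\theta\rho^{j-1}$ for all $j$, with $\theta=c\gamma z^{-C}/C$.

For a set $B$ of sources, let $k_m(B)$ be its $m$th largest element, or $-\infty$ if there is none, and put $k_0(B)=N$. Define
$$L(B)=\max_{0\le m\le C}\big(k_m(B)-\ell_m\big)\ge0 .$$
Since $\ell_C\le1$, we have $|B|\le L(B)+C$. Let $F(\emptyset)=0$, and $F(B)=z^{(1+\gamma)L(B)}$ otherwise.

Suppose that $L(B)\le L$ and $j\notin B$. If adding $j$ raises $k_m$, the new value is $\min(j,k_{m-1}(B))\le\min(j,L+\ell_{m-1})$. Hence
$$F(B\cup\{j\})-F(B)\le\Delta_j(L):=1+\sum_{m=1}^Cz^{(1+\gamma)(\min(j,L+\ell_{m-1})-\ell_m)} .$$
Summing two geometric series gives $\sum_jz^{-j+(1+\gamma)\min(j,x)}\le Kz^{\gamma x}/\gamma$. Because $\gamma\ell_{m-1}=\ell_m$, it follows that
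$$\sum_jz^{-j}\Delta_j(L)\le KC\gamma^{-1}z^{\gamma L}.\tag{8}$$

Consider an auxiliary continuous-time process started at $w$. It has no arrivals, and each positive coordinate independently decreases by one at rate $r=p/\rho$. Let $B_t$ be its set of positive coordinates, and put
$$\Psi(w)=E\int_0^\infty F(B_t)\,dt .$$
Let $B=B_0$ be nonempty, and let $\mathbf e_j$ be the $j$th unit vector. Conditioning on the first jump gives
$$r\sum_{j\in B}\big(\Psi(w-\mathbf e_j)-\Psi(w)\big)=-F(B).$$
In the actual system, $\beta_j=r\rho^{|B|}$ for $j\in B$. The service drift of $\Psi$ is therefore
$$-\rho^{|B|}F(B)\le-z^{-C}z^{\gamma L(B)}.\tag{9}$$

One extra unit at $j$ keeps that coordinate positive in the auxiliary process for an additional time of mean $1/r$. It raises $\Psi$ by at most $\Delta_j(L)/r$, provided the set $B'$ of the other positive coordinates has $L(B')\le L$.

Let $U$ be the set of sources with an arrival, and add their work one source at a time. Since $A_j$ is independent of $U\setminus\{j\}$, the mean increase is at most
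$$\sum_j\frac{u_j}rE\Delta_j\big(L(B\cup U)\big)\le K\theta C\gamma^{-1}Ez^{\gamma L(B\cup U)},$$
by (8). Moreover, $L(B\cup U)\le\max(L(B),\max U)$, so
$$Ez^{\gamma L(B\cup U)}\le z^{\gamma L(B)}+\sum_ju_jz^{j/2}\le Kz^{\gamma L(B)} .$$
With (9) and a small $c$, the total drift is at most $-z^{-C}/2$ in every nonempty state. It is finite at 0, and Foster's criterion applies.

*Part (b).* The proof of Theorem 3(a) gives $s_0\ge c$. Fix $M$ and an integer $m_0\ge1$, and give source $d$ the load $\rho^{m_0+d-1}$. Define $\xi_m=p\rho^{m_0-m}/4$. Define new integers $\ell_m$ by $\ell_{m_0}=0$ and
$$\ell_m=\ell_{m+1}+2+\Big\lfloor\frac{h\ell_{m+1}+2\ln(1/\xi_m)}{\xi_m}\Big\rfloor\qquad(0\le m<m_0).\tag{10}$$

Let $\mathcal S(m,n)$ consist of sources $1,\dots,n$ and $m$ additional permanently backlogged sources. We choose $q_1,q_2,\dots$ successively so that the following statement holds for all $0\le m\le m_0$.

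> $\mathrm A(m,n)$: under every stationary law of $\mathcal S(m,n)$, we have $W_d=\infty$ almost surely for all $d\le n-\ell_m$.

The statement is vacuous for $n\le\ell_m$. It also holds for $m=m_0$ on every channel. Otherwise, condition on the set of finite coordinates and let $d$ be its first element. Then $E\beta_d\le p\rho^{m_0+d-1}$, contradicting Lemma 1(a).

Suppose that $q_1,\dots,q_{n-1}$ have been chosen, and fix $m<m_0$ with $n>\ell_m$. We show that $\mathrm A(m,n)$ holds for all sufficiently small $q_n$. As there are finitely many $m$, this will complete the induction. Put
$$a=n-\ell_m,\qquad b=n-1-\ell_{m+1}>a .$$

Assume that the statement fails along a sequence $q_n\to0$. By conditioning, we obtain stationary laws in which the set of finite coordinates is deterministic and contains some $i\le a$. Each law satisfies
$$E\beta_n\ge\rho^{m_0+n-1}.\tag{11}$$
If $W_n$ is finite, this is Lemma 1(a). Otherwise it follows from $\beta_n\ge\beta_i$ and Lemma 1(a) for source $i$.

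By compactness, the laws of $(W_1,\dots,W_{n-1},Z_n)$ converge along a subsequence to a law $\pi^*$. Each $\beta_d$ is a continuous function of these variables, so (11) holds under $\pi^*$. In particular, $\pi^*\{Z_n=1\}>0$.

Let $\mathcal P$ be the transition operator of $\mathcal S(m+1,n-1)$. It preserves continuity and does not depend on $q_n$. In stationarity, $\Pr\{Z_n'\ne Z_n\}\le2\lambda_n$. Thus every continuous function $f$ of $W_1,\dots,W_{n-1}$ satisfies
$$\big|E[Z_n(\mathcal Pf-f)]\big|\le2\lambda_n\max|f|\to0 .$$
Hence $\pi^*$, conditioned on $Z_n=1$, is stationary for $\mathcal S(m+1,n-1)$. By $\mathrm A(m+1,n-1)$, the event $Z_n=1$ implies $V_b=\infty$ almost surely under $\pi^*$.

Put $Y_d=\pi^*\{V_d=\infty\}$ for $d<n$, and $Y_n=0$. Then (11) gives $\rho^{m_0+n-1}\le\rho^{m+b}Y_b$, so
$$Y_b\ge\xi_m\rho^{\ell_{m+1}}.\tag{12}$$

For $a\le d<n$, Lemma 3 applies to every law in the sequence, with $x'$ independent of $q_n$. The indicators in that lemma are continuous. We may therefore pass to $\pi^*$ and then let $x\to\infty$. Since $\beta_d\le p\rho^{m+j-1}$ when $j\ge d$ and $V_j=\infty$, we obtain
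$$\xi_mY_d\le p\sum_{j=d}^{n-1}\rho^{j-d}(Y_j-Y_{j+1}).$$

Let $S_d=\sum_{j=d}^{n-1}Y_j$. Summing the last inequality over indices from $d$ to $n-1$ gives $\xi_mS_d\le Y_d=S_d-S_{d+1}$. Thus $S_a\le1/\xi_m$ and
$$Y_b\le S_b\le\xi_m^{-1}e^{-\xi_m(b-a)} .$$
Together with (12), this gives
$$b-a\le\xi_m^{-1}\big(h\ell_{m+1}+2\ln(1/\xi_m)\big).$$
But $b-a=\ell_m-\ell_{m+1}-1$, which contradicts (10). The induction is complete.

By $\mathrm A(0,N)$, the system is unstable if $N>\ell_0$, and then $s\le\rho^{m_0}$. Since $\ell_{m+1}+1\ge m_0-m$, equation (10) gives
$$\ell_m+1\le Ke^{h(m_0-m)}(\ell_{m+1}+1).$$
Hence $\ln(\ell_0+1)\le hm_0^2/2+K_1m_0$ for some $K_1=K_1(p)$. The choice $m_0=\lfloor\sqrt{2(\ln N)/h}-K_1/h\rfloor$ ensures $N>\ell_0$ and yields $s\le Ke^{-\sqrt{2h\ln N}}$. For the finitely many $N$ with $m_0<1$, take all $q_n=1$ and enlarge $K$. ∎
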